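# Finding stochastic traffic equilibria by accelerated sweeps of minimum-cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider logit equilibria with noise level $\gamma>0$ in a network with $m$ links and $S$ destinations. The routes are either the paths of a prescribed acyclic subnetwork for each destination, or all walks. For the Beckmann model with BPR costs of fixed degree, we minimize the potential to accuracy $\varepsilon$ in $\tilde O\big(Sm^{1+o(1)}(H+\sqrt{T/\gamma})\big)$ operations. Here $H$ and $T$ are given bounds, in the sense of an exponential moment, on the number of links and the congestion delay of an equilibrium route. The accuracy and the total demand enter only through logarithms. For $\gamma=0$, relative accuracy $\eta$ in the potential costs $\tilde O(Sm^{1+o(1)}/\sqrt\eta)$ operations. We also obtain bounds for routes with a limited number of links and, with a factor $\varepsilon^{-1/2}$, for the stochastic stable dynamics model.

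**Keywords:** stochastic equilibrium, fast gradient method, minimum-cost flow, equilibrium flow distribution.

## 1. Introduction

Gasnikov, Gasnikova, Dvurechensky, Ershov and Lagunovskaya [1] showed how to find stochastic equilibria in the Beckmann and stable dynamics models without listing routes. If routes are paths with at most $H$ links, their dual fast gradient method takes $O(I)$ iterations, where

$$I=\sqrt{HDR_2^2/(\gamma\varepsilon)}.\tag{1}$$

Here $D$ is the total demand and $R_2$ is the Euclidean norm of the equilibrium link delays. An iteration costs $O(Sm)$ on acyclic subnetworks, and $O(SHm)$ for walks with at most $H$ links. For $\gamma=0$ their estimate is proportional to $1/\varepsilon$.

Later work made the dual approach adaptive [2, 3] and extended it to other choice models [4]. Bagchi and Boyles [5] obtained linear and quadratic convergence near equilibrium, for listed routes. Global rates $\gamma^{-1/2}\ln(1/\varepsilon)$ and $\varepsilon^{-1/2}$ are also known; see [1, Section 3] and [6]. Their constants, however, contain the slopes of the costs at the worst feasible load and grow polynomially with the network. Near equilibrium the curvature relative to entropy is governed by route delays alone. Such a relative bound does not by itself permit acceleration, even when it holds globally [7].

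We obtain a global accelerated rate with the constant measured at equilibrium. Call one linear minimum-cost flow computation per destination a *round*. For BPR costs of fixed degree, on acyclic subnetworks or on all walks, Theorem 1 needs

$$\tilde O\Big(H+\sqrt{\min\{T/\gamma,\ W/\varepsilon\}}\Big)$$

rounds, where $W$ is the total equilibrium delay. The term $H$ is absent for $\gamma=0$. In the acyclic case this is at most $\tilde O(H+\sqrt I)$. For stable dynamics with $\gamma>0$, Theorem 2 replaces the total demand in (1) by individual link capacities, again with an additive $H$.

The closest technique is that of Chen, Graur and Sidford [8], who approximate capacitated multicommodity flow in time $Sm^{1+o(1)}/\eta$. We take from them the idea of controlling the loads inside an accelerated method by optimizing one commodity at a time; see [9] for the history of such sweeps. Their high-accuracy result concerns $\ell_q$ norms across commodities with $q>1$, so it does not cover costs that depend on the total flow. Our outer scheme is that of Auslender and Teboulle [10], with entropy treated by joint convexity as in [11]. The penalty analysis adapts greedy online load balancing [12, 13]. A steep penalty on large relative flows is also used in [15]. What we add is that a single greedy sweep pays for the excess curvature of an accelerated step, and that the remaining error is controlled by the current optimality gap.

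Section 2 states the problem, and Sections 3 and 4 describe the method. Sections 5 and 6 treat the two models and end with the limitations of the estimates.

## 2. Problem statement

Let $E$ be the set of links. Each origin–destination pair $w$ has a positive integer demand $d_w$, and $D=\sum_w d_w$. Rational demands reduce to this case by a change of units.

The routes to destination $s\in\{1,\dots,S\}$ are described by a directed *route graph* with arc set $A_s$. It has a sink without outgoing arcs and a separate start vertex for each pair $w$ with this destination. Each arc $a$ is labelled by a link $e(a)$. The route set $P_w$ consists of the walks from the start vertex of $w$ to the sink. We discard arcs and links that lie on no route.

Put $M=\sum_s|A_s|$. Let $\nu$ be the largest number of arcs of one route graph that share a label. The main cases are:

- (a) an acyclic subnetwork for each destination: $\nu=1$ and $M\le Sm$;
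- (b) all walks up to the first arrival at the destination, as in [18]: $\nu=1$ and $M\le Sm$;
- (c) walks with at most $H$ links, represented by a layered graph: $\nu=O(H)$ and $M=O(SHm)$.

Cases (a) and (c) are those of [1]. For route flows $x\ge0$ that meet the demands and induce link flows $f$, the equilibrium problem [16] is

$$\sum_e\sigma_e(f_e)+\gamma\sum_w\sum_{p\in P_w}x_p\ln(x_p/d_w)\to\min.\tag{2}$$

In the *Beckmann model*, $\sigma_e(0)=0$ and $\sigma_e'(f)=\tau_e(f)=\bar t_e+c_ef^\beta$, where $\bar t_e\ge0$, $c_e>0$, and $\beta\ge1$ is fixed. The standard BPR function has $\beta=4$. We write $q=\beta+1$. In the *stable dynamics model*, $\sigma_e(f)=\bar t_ef$, and there are constraints $f_e\le\bar f_e$ with $\bar f_e>0$.

For link weights $\omega$, let $\omega(p)$ be their sum along $p$, with repetitions. For $\gamma>0$ an equilibrium is a pair $(x^*,t^*)$ with

$$x_p^*=d_w\frac{\exp(-t^*(p)/\gamma)}{Z_w(t^*)},\qquad Z_w(t^*)=\sum_{p\in P_w}\exp(-t^*(p)/\gamma)<\infty.\tag{3}$$

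Its link *delays* are $\zeta=t^*-\bar t$. The Beckmann model requires $t_e^*=\tau_e(f_e^*)$. Stable dynamics requires $f^*\le\bar f$, $\zeta\ge0$ and $\langle\zeta,f^*-\bar f\rangle=0$.

We assume that an equilibrium exists. With finitely many routes this is automatic for the Beckmann model, and it holds for stable dynamics whenever some positive $x$ respects the capacities.

Let $H\ge1$ and $T>0$ satisfy

$$\sum_px_p^*\exp(|p|/H)\le3D,\qquad \sum_px_p^*\exp(\zeta(p)/T)\le3D.\tag{4}$$

With finitely many routes, one can take the largest route length and the largest route delay. Put $W=\langle\zeta,f^*\rangle$. For the Beckmann model with $\gamma=0$, take a minimizer of (2) whose flow is acyclic in each route graph, and set $H=1$ and $T/\gamma=\infty$.

We work with arc flows. Let $Y_s$ be the set of flows in route graph $s$ that meet its demands and satisfy $0\le y_a\le U:=\lceil2DH\rceil$. Put $Y=\prod_sY_s$. The equilibrium arc flow $y^*$ belongs to $Y$, by Jensen's inequality in (4) or, for $\gamma=0$, by acyclicity. Let $f_e(y)=\sum_{e(a)=e}y_a$, and let $y_{i(a)}$ be the total flow leaving the tail of $a$. Define the convex functions

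$$\mathcal E(y)=\sum_ay_a\ln\frac{y_a}{y_{i(a)}},\qquad F(y)=\sum_e\sigma_e(f_e(y))+\gamma\mathcal E(y).\tag{5}$$

The link with (2) is Akamatsu's decomposition [17]. A positive $y\in Y$ defines a route flow $x(y)$ by choosing each next arc with probability $y_a/y_{i(a)}$. This Markov chain is absorbing, so its conservation equations have a unique solution, and $x(y)$ has arc flow $y$. The entropy sum in (2) then equals $\mathcal E(y)$.

The distribution (3) is also Markov. Its transition probabilities are $\exp(-t^*_{e(a)}/\gamma)Z_{\rm head}/Z_{\rm tail}$, where the sums $Z$ are taken over walks from the corresponding vertices. Thus $x^*=x(y^*)$.

For $\gamma>0$ and positive $y\in Y$, put $K(y)=\sum_px_p(y)\ln(x_p(y)/x_p^*)$. Substituting (3) and subtracting $K(y^*)=0$ gives

$$\gamma K(y)=\gamma\mathcal E(y)-\gamma\mathcal E(y^*)+\langle t^*,f(y)-f^*\rangle.\tag{6}$$

A positive starting flow can be found in $O(M)$ operations. In each route graph take a search forest from the start vertices and a tree directed to the sink. Send $1/M$ through each arc using these trees, and send the remaining demand along the second tree. No route uses an arc more than twice, so this flow belongs to $Y$.

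We count operations on real numbers, including $\exp$ and $\ln$. Let $\Gamma$ be the sum of $M,U,\gamma,1/\varepsilon$, all $\bar t_e$ and $c_e$, and whichever of $T,R,\bar f_e$ occur in the problem. For stable dynamics, $R$ and $c_e$ are defined in Section 6. Put

$$\Lambda=\lceil C_0\ln\Gamma\rceil,\qquad \xi=\exp(-\Lambda).$$

The letter $C$ denotes constants that depend only on $\beta$, and not on $C_0$. We write $\mathrm{negl}$ for a quantity of absolute value at most $C(\Gamma\Lambda)^C\xi$. A sufficiently large $C_0=C_0(\beta)$ makes every such quantity below smaller than $\varepsilon/100$. The notation $\tilde O$ hides a power of $\Lambda$ that depends on $\beta$.

Finally, let $\mathrm{kl}(r,r')=r\ln(r/r')-r+r'$. This function is jointly convex, and

$$(\sqrt r-\sqrt{r'})^2\le\mathrm{kl}(r,r')\le9\Lambda(\sqrt r-\sqrt{r'})^2,\tag{7}$$

where the upper bound requires $r/r'\le\exp(2\Lambda)$. The lower bound follows from $\ln z\le z-1$ at $z=\sqrt{r'/r}$. For the upper bound, use $\mathrm{kl}\le(r-r')^2/r'$ when $r\le4r'$. Otherwise use $\mathrm{kl}\le r\ln(r/r')$ and $r\le4(\sqrt r-\sqrt{r'})^2$.

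We measure the distance between two flows on a link by

$$h_e(y,u)=\sum_{e(a)=e}(\sqrt{y_a}-\sqrt{u_a})^2\le f_e(y)+f_e(u).$$

## 3. A fast gradient method with a penalty for overloads

In this section we need only that $\sigma_e$ is convex, that $\sigma'_e(0)=\bar t_e$, and that $\sigma_e'$ has Lipschitz constant $\beta c_e\mu^{\beta-1}$ on every interval $[0,\mu]$.

Let $F_\xi$ be $F$ with $\mathcal E(y)$ replaced by $\mathcal E(y+\xi\mathbf 1)$. For $0<r\le\xi$, each partial derivative of $\mathcal E$ at $y+r\mathbf 1$ has absolute value at most $\ln(M(U+1)/r)$. Integration gives $F_\xi-F=\mathrm{negl}$ on $Y$.

The method runs in *stages*. A stage receives a positive flow $y^0\in Y$, an integer $N\ge2$, and thresholds $b_e$ with $f_e(y^0)+M\xi\le b_e\le\Gamma^3$. Define

$$\theta=1/N,\qquad B_e=3q\Lambda b_e,\qquad \alpha_e=\gamma+3\beta\theta c_e(2B_e)^\beta,$$

$$V(u,v)=\sum_a\alpha_{e(a)}\mathrm{kl}(u_a+\xi,v_a+\xi),$$

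$$\rho_e(f)=3qb_e\ln\Big(1+\exp\frac{f-B_e}{3qb_e}\Big),\qquad \phi_e(f)=3q2^q\theta c_e\rho_e(f)^q.$$

The penalty $\phi_e$ is convex and increasing. Set $v^0=y^0$, and repeat the following for $k=0,\dots,7N-1$.

1. Put $z^k=(1-\theta)y^k+\theta v^k$ and $g=\nabla F_\xi(z^k)$.
2. Initialize $v^{k+1}=0$ and go through the destinations $\nu$ times. On visiting $s$, let $L_e$ be the current value of $f_e(v^{k+1})$. Find $\hat v\in Y_s$ that minimizes, to within $\xi^3$,
$$\Phi(v)=\sum_{a\in A_s}\Big[g_av_a+\alpha_e\mathrm{kl}(v_a+\xi,v_a^k+\xi)+\phi_e(L_e+v_a)-\phi_e(L_e)\Big]_{e=e(a)}.\tag{8}$$
Add $\hat v/\nu$ to block $s$ of $v^{k+1}$.
3. Put $y^{k+1}=(1-\theta)y^k+\theta v^{k+1}$.

After step 2, $v^{k+1}\in Y$. Hence all $y^k$ are positive and belong to $Y$. The stage returns the point $y^+$ with the least value of $F$ among $y^0,\dots,y^{7N}$.

For the analysis, put

$$\Psi(y)=q2^\beta\theta\sum_ec_e(f_e(y)-B_e)_+^q,\qquad \Pi(u)=\sum_{e:\,f_e(u)>b_e}c_ef_e(u)^q.$$

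The sweep in step 2 satisfies the usual inequality for a proximal step, with an extra gain $3\Psi$.

**Lemma 1.** *For every $u\in Y$,*

$$\langle g,v^{k+1}-u\rangle+V(v^{k+1},v^k)+3\Psi(v^{k+1})\le V(u,v^k)-V(u,v^{k+1})+C\theta\,\Pi(u)+\mathrm{negl}.$$

*Proof.* Consider one visit to $s$. Write $u^s$ and $V_s$ for the corresponding blocks of $u$ and $V$. The function $\Phi$ is a convex function plus $\sum_a\alpha_{e(a)}(v_a+\xi)\ln(v_a+\xi)$. Apply convexity to the first part and Taylor's formula to the second:

$$-\xi^3\le\Phi(\hat v+\xi^2(u^s-\hat v))-\Phi(\hat v)\le\xi^2\big[\Phi(u^s)-\Phi(\hat v)-V_s(u^s,\hat v)\big]+\tfrac12\xi^3U^2\sum_a\alpha_{e(a)}.$$

Therefore

$$\Phi(\hat v)+V_s(u^s,\hat v)\le\Phi(u^s)+\mathrm{negl}.\tag{9}$$

We sum (9) over all visits with weight $1/\nu$. Put $f_e^+=f_e(v^{k+1})$. At most $\nu$ arcs of $A_s$ have label $e$, so Jensen's inequality over these arcs gives

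$$\frac1\nu\sum_a[\phi_e(L_e+\hat v_a)-\phi_e(L_e)]\ge\phi_e\Big(L_e+\frac1\nu\sum_a\hat v_a\Big)-\phi_e(L_e).$$

The right-hand sides telescope to $\phi_e(f_e^+)-\phi_e(0)$.

Increments of a convex function grow with the base point and are superadditive. Since $L_e\le f_e^+$, the penalty terms of link $e$ on the right of (9) sum to at most

$$\sum_{e(a)=e}[\phi_e(f_e^++u_a)-\phi_e(f_e^+)]\le\phi_e(f_e^++f_e(u))-\phi_e(f_e^+).$$

Each block of $v^{k+1}$ is the average of its $\nu$ flows $\hat v$. Convexity of $V$ in each argument now yields

$$\begin{aligned}\langle g,v^{k+1}-u\rangle+V(v^{k+1},v^k)&+\sum_e\big[2\phi_e(f_e^+)-\phi_e(f_e^++f_e(u))-\phi_e(0)\big]\\&\le V(u,v^k)-V(u,v^{k+1})+\mathrm{negl}.\end{aligned}\tag{10}$$

It remains to estimate the bracket. We have $\rho_e(0)\le3qb_e\xi$, so $\phi_e(0)=\mathrm{negl}$. From $z/(1+z)\le\min\{1,\ln(1+z)\}$ we get $\rho_e'\le\min\{1,\rho_e/(3qb_e)\}$. Thus, for $0\le r\le b_e$,

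$$\rho_e(f+r)^q\le\exp(1/3)\rho_e(f)^q\le\tfrac32\rho_e(f)^q.$$

For arbitrary $r\ge0$, distinguish whether $r\le\rho_e(f)/(3q)$ to obtain

$$\rho_e(f+r)^q\le(\rho_e(f)+r)^q\le\tfrac32\rho_e(f)^q+(3q+1)^qr^q.$$

The sum in (10) is therefore at least $\frac12\sum_e\phi_e(f_e^+)-C\theta\Pi(u)-\mathrm{negl}$. Finally, $\rho_e(f)\ge(f-B_e)_+$ gives $\frac12\sum_e\phi_e(f_e^+)\ge3\Psi(v^{k+1})$. ∎

The linearization error is paid for by $V$ on moderately loaded links and by $\Psi$ on the others.

**Lemma 2.**

$$F_\xi(y^{k+1})-F_\xi(z^k)-\langle g,y^{k+1}-z^k\rangle\le\theta\big[V(v^{k+1},v^k)+\Psi(y^k)+\Psi(v^k)+\Psi(v^{k+1})\big].$$

*Proof.* Put $\kappa_a=\mathrm{kl}(v_a^{k+1}+\xi,v_a^k+\xi)$. The function $\mathcal E(y)-\sum_ay_a\ln y_a$ is concave. Hence entropy contributes at most

$$\gamma\sum_a\mathrm{kl}(y_a^{k+1}+\xi,z_a^k+\xi)\le\theta\gamma\sum_a\kappa_a$$

to the left-hand side, by joint convexity of $\mathrm{kl}$.

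Fix a link $e$. Let $\mu$ be the largest of $f_e(y^k)$, $f_e(v^k)$ and $f_e(v^{k+1})$, and put $r=f_e(v^{k+1})-f_e(v^k)$. This link contributes at most $\frac12\beta c_e\mu^{\beta-1}\theta^2r^2$.

If $\mu\le2B_e$, the Cauchy–Schwarz inequality and (7) give

$$r^2\le2\big(f_e(v^{k+1})+f_e(v^k)+2M\xi\big)\sum_{e(a)=e}\kappa_a\le12B_e\sum_{e(a)=e}\kappa_a.$$

The contribution is then at most $\theta(\alpha_e-\gamma)\sum_{e(a)=e}\kappa_a$.

If $\mu>2B_e$, then $|r|\le\mu\le2(\mu-B_e)$. The contribution is at most $\beta2^\beta\theta^2c_e(\mu-B_e)^q$, which is covered by the term of $e$ in one of the three values of $\theta\Psi$. ∎

**Lemma 3.** *For every $u\in Y$, with $h_e=h_e(y^0,u)$,*

$$F(y^+)-F(u)\le\frac{F(y^0)-F(u)}8+C\Big[\frac{\gamma\Lambda}N\sum_eh_e+\frac{\Lambda^q}{N^2}\sum_ec_eb_e^\beta h_e+\frac{\Pi(u)}N\Big]+\mathrm{negl}.$$

*Proof.* By convexity,

$$F_\xi(z^k)+\langle g,y^{k+1}-z^k\rangle\le(1-\theta)F_\xi(y^k)+\theta F_\xi(u)+\theta\langle g,v^{k+1}-u\rangle.$$

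Put $r_k=F_\xi(y^k)-F_\xi(u)$. Lemmas 1 and 2 give

$$\begin{aligned}r_{k+1}\le(1-\theta)r_k+\theta\big[&V(u,v^k)-V(u,v^{k+1})+C\theta\Pi(u)+\mathrm{negl}\\&+\Psi(y^k)+\Psi(v^k)-2\Psi(v^{k+1})\big].\end{aligned}$$

We have $\Psi(y^0)=\Psi(v^0)=0$. Summing the inequalities $\Psi(y^{k+1})\le(1-\theta)\Psi(y^k)+\theta\Psi(v^{k+1})$ shows that $\sum_{k<7N}\Psi(y^k)\le\sum_{k<7N}\Psi(v^{k+1})$. The terms with $\Psi$ therefore have a nonpositive sum, and

$$r_{7N}+\theta\sum_{k<7N}r_k\le r_0+\theta V(u,y^0)+C\theta\Pi(u)+\mathrm{negl}.$$

The left-hand side is at least $8\min_kr_k$. By (7), $V(u,y^0)\le9\Lambda\sum_e\alpha_eh_e$. Substitute $\alpha_e$ and use $F_\xi-F=\mathrm{negl}$. ∎

## 4. Using minimum-cost flows for the auxiliary problem

We need the following result [14, Theorem 1.1]. On a graph with $n$ arcs and integer demands, capacities and costs of magnitude at most $U_0$, an integral minimum-cost flow can be found deterministically in time $n^{1+o(1)}\log^2U_0$. The recent preprint [15, Theorem 2.1] gives expected time $n\log^{O(1)}(n+U_0)$ for the same task.

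Formally, a *round* consists of one such problem for each $s$, with $O(|A_s|\Lambda)$ arcs and $O(\Lambda)$-bit data, and $O(M\Lambda)$ further operations. It costs $\tilde O(\sum_s|A_s|^{1+o(1)})$ by [14], or $\tilde O(M)$ in expectation by [15].

Reducing separable convex costs to linear costs is classical [19]. We include the version that we need.

**Lemma 4.** *Problem (8) can be solved to accuracy $\xi^3$ by $O(\Lambda)$ linear problems of this size. Hence a stage costs $O(\nu N\Lambda)$ rounds.*

*Proof.* Write $\Phi(v)=\sum_a\Phi_a(v_a)$. Each $\Phi_a$ is convex, with Lipschitz constant at most $L_0=(\Gamma\Lambda)^C$ on $[0,U]$. Let $\delta$ be a negative power of two. We maintain a flow $v$ whose entries are multiples of $\delta$, starting with an integer flow on a tree directed to the sink.

Let $\hat\Phi_a\ge\Phi_a$ be the piecewise linear interpolant at $0$, $U$, $v_a$, and all points $v_a\pm2^j\delta$, $j\ge0$, that lie in $[0,U]$. Let $v+z$ minimize $\Phi$ on $Y_s$.

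If $|z_a|\ge\delta$, there is an interpolation point $v_a+r$ with $1/2\le r/z_a\le1$. Convexity of $\hat\Phi_a$ and then of $\Phi_a$ gives

$$\hat\Phi_a(v_a+z_a/2)-\Phi_a(v_a)\le\frac{z_a}{2r}[\Phi_a(v_a+r)-\Phi_a(v_a)]\le\frac12[\Phi_a(v_a+z_a)-\Phi_a(v_a)].$$

If $|z_a|<\delta$, the inequality between the outer terms holds with an additional $L_0\delta$.

Round the slopes of $\hat\Phi_a$ down to multiples of $\delta$. This preserves convexity and changes the function by at most $U\delta$. Represent its linear pieces by parallel arcs and scale by $1/\delta$. An integral minimum-cost flow gives a new grid point $v'$ with

$$\Phi(v')-\min\Phi\le\tfrac12(\Phi(v)-\min\Phi)+M\delta(L_0+2U).$$

The initial error is at most $ML_0U$. Choose $\delta=2^{-O(\Lambda)}$ so that the last term is at most $\xi^3/4$, and repeat $O(\Lambda)$ times. ∎

## 5. Complexity for the Beckmann model

To restart the method, we must bound the distances in Lemma 3 by the optimality gap. The following inequality is of the same kind as the weighted Pinsker inequalities of Bolley and Villani [20].

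**Lemma 5.** *Let $\gamma>0$, in either model. Suppose that $\omega\ge0$ and $\Omega>0$ satisfy $\sum_px_p^*\exp(\omega(p)/\Omega)\le3D$. Then every positive $y\in Y$ satisfies*

$$\sum_e\omega_eh_e(y,y^*)\le\Omega\,(2\Lambda K(y)+9D\xi).$$

*Proof.* Let $x=x(y)$, and let $n_{ap}$ count the occurrences of arc $a$ in route $p$. The reverse triangle inequality in $\ell_2$ gives

$$(\sqrt{y_a}-\sqrt{y_a^*})^2\le\sum_pn_{ap}(\sqrt{x_p}-\sqrt{x_p^*})^2.$$

The sum to be estimated is thus at most $\Omega\sum_p\ell_p(\sqrt{x_p}-\sqrt{x_p^*})^2$, where $\ell_p=\omega(p)/\Omega$. Put $\kappa_p=\mathrm{kl}(x_p,x_p^*)$, so that $\sum_p\kappa_p=K(y)$.

If $\ell_p\le2\Lambda$, the term of $p$ is at most $2\Lambda\kappa_p$, by (7). Otherwise use Fenchel's inequality $\ell_px_p/2\le\kappa_p+x_p^*(\exp(\ell_p/2)-1)$ and the bound $\ell_p\le\exp(\ell_p/2)$. The term is then at most

$$\ell_p(x_p+x_p^*)\le2\kappa_p+3x_p^*\exp(\ell_p/2)\le2\kappa_p+3\xi x_p^*\exp(\ell_p).$$

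Summing over $p$ proves the claim. ∎

**Theorem 1.** *Consider the Beckmann model with fixed $\beta\ge1$, $\gamma\ge0$ and $\varepsilon>0$. Suppose that we are given $H$, $T$ (if $\gamma>0$), and a number*

$$N_0\ge H+\sqrt{\min\{T/\gamma,\ W/\varepsilon\}}.$$

*Then $O(\nu\Lambda^{\beta+3}N_0)$ rounds suffice to find a positive $y\in Y$ with $F(y)-F(y^*)\le\varepsilon$. Its route flow $x(y)$ solves (2) to accuracy $\varepsilon$. In cases (a) and (b), the total deterministic cost is $\tilde O(Sm^{1+o(1)}N_0)$.*

*Proof.* Run successive stages with $N=\lceil C_1\Lambda^qN_0\rceil$, where $C_1=C_1(\beta)$ is large. Start each stage from the preceding output $y^0$. Write $f^0=f(y^0)$ and take $b_e=2f_e^0+M\xi$. Put

$$\Delta=F(y^0)-F(y^*),\qquad \Delta_e=\sigma_e(f_e^0)-\sigma_e(f_e^*)-t_e^*(f_e^0-f_e^*)\ge0.$$

For $\gamma>0$, identity (6) gives $\Delta=\sum_e\Delta_e+\gamma K(y^0)$. For $\gamma=0$, first-order optimality gives $\Delta\ge\sum_e\Delta_e$.

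Let $J$ be the set of links on which one of $f_e^0,f_e^*$ exceeds twice the other. The ratio $\Delta_e/c_e$ is a continuous function of $(f_e^0,f_e^*)$, homogeneous of degree $q$ and positive off the diagonal. By compactness,

$$c_e\max\{f_e^0,f_e^*\}^q\le C\Delta_e\qquad(e\in J).$$

Every link counted in $\Pi(y^*)$ belongs to $J$, so $\Pi(y^*)\le C\Delta$. Outside $J$ we have $c_e(f_e^0)^\beta\le2^\beta\zeta_e$. Since $h_e=h_e(y^0,y^*)\le f_e^0+f_e^*$, it follows that

$$\sum_ec_eb_e^\beta h_e\le C\Delta+C\sum_{e\notin J}\zeta_eh_e+\mathrm{negl}.$$

Lemma 5 with $\omega=\mathbf 1$ gives $\gamma\sum_eh_e\le2\Lambda H\Delta+\mathrm{negl}$. This is trivially true also for $\gamma=0$. By Lemma 3 with $u=y^*$, the error after the stage satisfies

$$\Delta^+\le\Big(\frac18+\frac{C\Lambda^2H}N+\frac{C\Lambda^q}{N^2}\Big)\Delta+\frac{C\Lambda^q}{N^2}\sum_{e\notin J}\zeta_eh_e+\mathrm{negl}.$$

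The last sum has two bounds. It is at most $3W$, because $h_e\le3f_e^*$ outside $J$. For $\gamma>0$ it is also at most $2\Lambda T\Delta/\gamma+\mathrm{negl}$, by Lemma 5 with $\omega=\zeta$. Use the bound that corresponds to the minimum in $N_0$. For large $C_1$ we obtain

$$\Delta^+\le\Delta/2+\varepsilon/4.$$

The initial error is at most $\Gamma^C$, so $O(\Lambda)$ stages suffice. Lemma 4 gives the number of rounds. ∎

For $\gamma=0$ we have $W=\sum_ec_e(f_e^*)^q\le qF(y^*)$. Thus the Wardrop potential on an arbitrary directed network can be minimized to relative accuracy $\eta\in(0,1]$ in $\tilde O(Sm^{1+o(1)}/\sqrt\eta)$ operations.

**Remark.** In cases (a) and (c) with $\gamma>0$, the method also provides the duality gap used as a stopping criterion in [1]. The dual function is

$$Q(t)=\gamma\sum_wd_w\ln Z_w(t)+\sum_e\sigma_e^*(t_e),\qquad Q(t^*)=-F(y^*),$$

where $\sigma_e^*$ is the convex conjugate. Let $y$ have error $\Delta$, define $\Delta_e$ as above, and take $t=\tau(f(y))$.

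On the segment from $t^*$ to $t$, the derivative $\partial_eQ$ is the difference between $\tau_e^{-1}$ and a logit link flow. Both lie in $[0,MU]$. The Lipschitz bound for $\tau_e$ gives $|t_e-t_e^*|^2\le2\beta c_e(MU)^{\beta-1}\Delta_e$. Hence

$$F(y)+Q(t)\le\Delta+\Big(2\beta(MU)^{\beta+1}\Delta\sum_ec_e\Big)^{1/2}.$$

Running the method to a polynomially smaller accuracy therefore gives a duality gap of at most $\varepsilon$ in $\tilde O(\nu(H+\sqrt{T/\gamma}))$ rounds.

The gap is computable in $O(M)$ operations by backward recursion for the sums $Z$. So $T$ need not be known in these cases. Take $H$ to be the largest route length, and try $T=4^j\gamma H^2$ for $j=0,1,\dots$ until the gap is small enough.

## 6. Complexity for the stable dynamics model

We replace the capacity constraints by a quadratic penalty, but keep the constrained equilibrium as the comparison point. Write

$$F_0(y)=\langle\bar t,f(y)\rangle+\gamma\mathcal E(y),\qquad r_e(y)=(f_e(y)-\bar f_e)_+,\qquad \|r\|^2=\sum_er_e^2/\bar f_e.$$

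**Theorem 2.** *Consider the stable dynamics model with $\gamma>0$ and $\varepsilon>0$. Suppose that we are given $H$ and a number $R>0$ with $R^2\ge\sum_e\bar f_e\zeta_e^2$. Put*

$$N_0=H+\sqrt{HR^2/(\gamma\varepsilon)}.$$

*Then $O(\nu\Lambda^4N_0)$ rounds suffice to find a positive $y\in Y$ with*

$$|F_0(y)-F_0(y^*)|\le\varepsilon,\qquad \|r(y)\|\le\varepsilon/R.$$

*Proof.* Set $\lambda=4R^2/\varepsilon$ and $c_e=\lambda/\bar f_e$. Apply Section 3 with $\beta=1$ to $F=F_0+\frac\lambda2\|r\|^2$. Identity (6) and complementarity give

$$F_0(y)-F_0(y^*)=\gamma K(y)-\langle\zeta,f(y)-\bar f\rangle\ge\gamma K(y)-R\|r(y)\|.\tag{11}$$

Since $R\|r\|\le\frac\lambda4\|r\|^2+\varepsilon/4$, we obtain

$$\Delta(y):=F(y)-F(y^*)+\varepsilon/4\ge\gamma K(y)+\tfrac\lambda4\|r(y)\|^2.\tag{12}$$

In a stage starting from $y^0$, take $b_e=f_e^0+\bar f_e+M\xi$. Then $\Pi(y^*)=0$. If $f_e^0\le2\bar f_e$, we have $c_e(f_e^0+\bar f_e)\le3\lambda$. Otherwise $h_e\le f_e^0+\bar f_e\le3r_e(y^0)$. By Lemma 5 and (12),

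$$\sum_ec_eb_eh_e\le3\lambda\sum_eh_e+9\lambda\|r(y^0)\|^2+\mathrm{negl}\le\Big(\frac{6\Lambda H\lambda}\gamma+36\Big)\Delta(y^0)+\mathrm{negl}.$$

Also $\gamma\sum_eh_e\le2\Lambda H\Delta(y^0)+\mathrm{negl}$. With $N=\lceil C_1\Lambda^2N_0\rceil$ and $C_1$ large, Lemma 3 gives

$$\Delta(y^+)\le\tfrac12\Delta(y^0)+\tfrac7{32}\varepsilon+\mathrm{negl}\le\tfrac12\Delta(y^0)+\tfrac14\varepsilon.$$

After $O(\Lambda)$ stages, $\Delta(y)\le\varepsilon$. This gives the upper bound on $F_0(y)$. Then (12) gives $\|r(y)\|\le\varepsilon/R$, and (11) gives the lower bound on $F_0(y)$. Lemma 4 counts the rounds. ∎

It remains to compare the estimates with (1). In case (a), we may take $T=\max_p\zeta(p)\le\sqrt H R_2$, and $W\le DT$. Therefore

$$I^2\ge(T/\gamma)(W/\varepsilon).$$

Theorem 1 replaces this product by the smaller of its two factors, which gives the bound $\tilde O(H+\sqrt I)$ announced in the introduction. In Theorem 2, a link with $\zeta_e>0$ has $\bar f_e=f_e^*\le D$. Thus the least admissible $R^2$ is at most $DR_2^2$, and it is much smaller when each link carries a small share of the demand.

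These are theoretical estimates: the logarithmic factors are large, and we claim no lower bound. Because of the additive $H$, the bound (1) can still be smaller at coarse accuracy. In case (c) the factor $\nu=O(H)$ is an additional cost. A duality gap is certified only in the setting of the Remark; the other guarantees concern the primal problem.
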